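# The exact class of reduced objectives in discretized 3D contact shape optimization with Coulomb friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discretized 3D contact problems with Coulomb friction whose data are Nash (analytic and semialgebraic) functions of the design. Near a strongly regular state, the reduced objective is a finite composition of affine maps and functions $\|x\|_\infty\varphi(x/\|x\|_\infty)$ with $\varphi$ Nash. Conversely, every such composition is locally a multiple of the difference of two normal contact forces in a finite element model of a box. This holds for every friction coefficient below an absolute constant, with a suitable mesh, heterogeneous anisotropic material and volume force. In particular, the control-state map need not be piecewise smooth. For the algebraic model with a constant stiffness matrix close to the identity, deciding whether a design has a descent direction is complete for the existential theory of the reals.

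## 1. Introduction

Let an elastic body $\Omega\subset\mathbb R^3$ be clamped along $\Gamma_u$, and let a part $\Gamma_c$ of its boundary face the rigid plane $x_3=0$. The shape of $\Gamma_c$ depends on a design $\alpha\in\mathbb R^n$. Discretization and condensation onto the $p$ nodes of $\Gamma_c$ give a symmetric positive definite stiffness matrix $A(\alpha)$, a load $l(\alpha)\in\mathbb R^{3p}$ and gaps $d(\alpha)\in\mathbb R^p$. The shape optimization problem is

$$\text{minimize } f(\alpha,y)\quad\text{subject to } y\in S(\alpha),\ \alpha\in U_{ad}.\tag{1}$$

The state $y=(u,\lambda)$ consists of the displacements $u^i=(u^i_\tau,u^i_\nu)\in\mathbb R^2\times\mathbb R$ and the normal forces $\lambda^i$. With $r=A(\alpha)u-l(\alpha)$, the control-state map $S$ is defined by the generalized equation (GE)

$$0\in r^i_\tau+\mathcal F\lambda^i\,\partial|u^i_\tau|,\qquad r^i_\nu=\lambda^i,\qquad 0\le\lambda^i\perp u^i_\nu+d^i(\alpha)\ge0,\tag{2}$$

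where $i=1,\dots,p$ and $\mathcal F>0$ is the friction coefficient.

Beremlijski, Haslinger, Kočvara, Kučera and Outrata [2], extending the planar analysis of [1], proved that (2) is strongly regular for small $\mathcal F$. Then $S$ is single-valued and locally Lipschitz, and (1) can be treated by a bundle method. Their lecture on this work points out that no representation of $S$ as a piecewise smooth ($PC^1$) map is available, and it asks whether $S$ is semismooth. Semismoothness, in the form needed by Newton and bundle methods, has since been obtained in [7, 8].

We determine how far this regularity theory can be taken. For Nash data we give a finite representation of $S$, and we show that every function with such a representation occurs locally as a reduced objective. A local property therefore holds for all these objectives if and only if it holds in this explicit class.

The closest results of this kind known to us concern piecewise affine functions, which are linear images of solution maps of parametric quadratic programs [12], and linear elastic responses, which are characterized in [5, 11]. Our class contains the compositions of Nash functions and absolute values, which are piecewise smooth functions of the type studied in [10].

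**Outline.**

(i) The class of reduced objectives (Section 2).

(ii) Representation of the state (Section 3).

(iii) Construction of contact problems with a prescribed objective (Sections 4 and 5).

(iv) Consequences for sensitivity analysis, and an example (Sections 6 and 7).

We write $|\cdot|$ for the Euclidean and spectral norms, $\|\cdot\|$ for the maximum norm, and $t_+=\max(t,0)$.

## 2. Implicit programming approach

A *Nash map* is an analytic map with semialgebraic graph, defined on an open set. Nash maps obey the implicit function theorem [4]. We say that (1) has *Nash data* if $A,l,d,f$ are Nash near the reference point. For example, $A,l,d$ are rational for linear elements whose nodes depend affinely on $\alpha$ and which carry constant moduli and forces.

For fixed $\alpha$, the single-valued part of (2) is affine. Strong regularity [14] at $(\bar\alpha,\bar y)$ thus means that, with $A(\bar\alpha)$ fixed, the solution near $\bar y$ is a single-valued Lipschitz function of $(l,d)$. It implies that $S$ has a single-valued Lipschitz localization, again denoted by $S$. The *reduced objective* is $\Theta(\alpha)=f(\alpha,S(\alpha))$.

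For a real function $\varphi$ that is Nash near the cube $[-1,1]^k$, put

$$\varphi^\sharp(x)=\|x\|\,\varphi(x/\|x\|),\qquad\varphi^\sharp(0)=0.$$

A *radial formula* is a map obtained from affine maps and functions $\varphi^\sharp$ by finitely many compositions and pairings $x\mapsto(g_1(x),g_2(x))$.

**Theorem 1.** *There is an absolute constant $\mathcal F_0>0$ such that, for a real function $g$ defined near $0\in\mathbb R^n$, the following are equivalent.*

*(a) Near $0$, $g$ is the reduced objective of a problem (1) with Nash data and some $\mathcal F>0$, for which (2) is strongly regular at the reference point $(0,\bar y)$.*

*(b) Near $0$, $g$ coincides with a radial formula.*

*(c) For every $\mathcal F\in(0,\mathcal F_0]$ there are $K>0$ and a finite element model such that, for all $\alpha$ near $0$, GE (2) has exactly one solution, is strongly regular, and*

$$g(\alpha)=K\big(\lambda^1(\alpha)-\lambda^2(\alpha)\big).$$

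*The model is a box clamped on top, with linear tetrahedral elements, an elementwise constant symmetric elliptic elasticity tensor and a volume force. Each $\alpha_j$ moves one bottom node vertically, and $A,l,d$ are rational in $\alpha$.*

The implication (c)⇒(a) is immediate. We prove (a)⇒(b) in Section 3 and (b)⇒(c) in Section 5. Both proofs use the following closure properties.

Call a class $\mathcal C$ of everywhere defined continuous maps between Euclidean spaces *admissible* if:

- **(C1)** it contains the affine maps and $t\mapsto t_+$, and is closed under composition and pairing;
- **(C2)** one of its members equals $t^2$ on a nondegenerate interval;
- **(C3)** for each $g\in\mathcal C$ there is $\hat g\in\mathcal C$ with $\hat g(x,t)=t\,g(x/t)$ for $t>0$ and $\hat g(0,0)=0$.

**Lemma 2.** *Let $\mathcal C$ be admissible and let $X$ be compact.*

*(i) The class $\mathcal C$ contains $\max$, $\min$ and $\|\cdot\|$. Every polynomial map agrees on $X$ with a member of $\mathcal C$.*

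*(ii) A map on $X$ that agrees near each point of $X$ with some member of $\mathcal C$ agrees on all of $X$ with one member.*

*(iii) The radial formulas form an admissible class. Every map that is Nash near $X$ agrees on $X$ with a radial formula.*

*Proof.* (i) Use $\max(a,b)=a+(b-a)_+$. Affine substitutions in (C2) give the square on any compact interval, and $4ab=(a+b)^2-(a-b)^2$ gives products.

(ii) Cover $X$ by finitely many cubes $\|x-x_j\|\le\rho_j$ such that the map equals some $g_j\in\mathcal C$ on the part of $X$ in the doubled cube. Put

$$\theta_j=\min\{1,(2-\|x-x_j\|/\rho_j)_+\},\qquad\chi_j=\max_{i\le j}\theta_i-\max_{i<j}\theta_i,$$

where the empty maximum is $0$. On $X$ the map equals $\sum_j\chi_jg_j$, and (i) applies.

(iii) The absolute value is $\varphi^\sharp$ for $k=1$ and $\varphi=1$, which gives (C1). Property (C3) follows by induction. Replace $Lx+c$ by $Lx+ct$, leave $\varphi^\sharp$ unchanged, and use $\hat g_2(\hat g_1(x,t),t)$ for $g_2\circ g_1$.

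If $\psi(x,t)=\varphi(x)$, then $\psi^\sharp(x,1)=\varphi(x)$ on the unit cube. This gives (C2). After rescaling it also represents any Nash map locally, and (ii) completes the proof. ∎

A map on $X$ is called *representable* if it is the restriction of a radial formula.

## 3. Representation of the solution of the state problem

We use the standard projection form of the contact law. Let $P_\rho$ be the projection onto the disk of radius $\rho$ about $0\in\mathbb R^2$. For $z=(x,s)\in\mathbb R^2\times\mathbb R$, put

$$\Pi(z)=(P_{\mathcal Fs_+}x,\ s_+),\qquad\Lambda(z)=z-\Pi(z).$$

On $\mathbb R^{3p}$ these maps act node by node. Both are positively homogeneous. Both are Lipschitz with constant $1+\mathcal F$, because $P_\rho$ and $I-P_\rho$ are nonexpansive and $|P_\rho x-P_{\rho'}x|\le|\rho-\rho'|$. We shall use

$$\Lambda(x,s)=0\ \text{ if }|x|<\mathcal Fs,\qquad\Lambda(x_1,0,s)=(x_1-\mathcal Fs,0,0)\ \text{ if }x_1>\mathcal Fs>0.\tag{3}$$

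These are the cases of strong sticking and of sliding along the first axis.

Let $\hat d=(d^ie_3)_i$ and $b=l+A\hat d$, and consider the equation

$$N_\alpha(z):=z+(A(\alpha)-I)\Lambda(z)+b(\alpha)=0.\tag{4}$$

**Lemma 3.** *(i) The solutions of (2) and (4) correspond through*

$$z=r-u-\hat d,\qquad u=-\Lambda(z)-\hat d,\qquad\lambda^i=(z^i_3)_+.$$

*(ii) If (2) is strongly regular at $(\bar\alpha,\bar y)$, then $N_{\bar\alpha}$ is expansive near the corresponding $\bar z$. This means that $|N_{\bar\alpha}(z)-N_{\bar\alpha}(z')|\ge\gamma|z-z'|$ there, for some $\gamma>0$.*

*(iii) If $(1+\mathcal F)|I-cA|<1$ for some $c>0$, then (2) has exactly one solution for every $(l,d)$ and is strongly regular. This applies whenever $\mathcal F\le1/\operatorname{cond}A$.*

*Proof.* (i) Put $v=u+\hat d$, so that $r=Av-b$. The complementarity condition says $r^i_\nu=(r^i_\nu-v^i_\nu)_+$. The friction law says $r^i_\tau=P_{\mathcal F\lambda^i}(r^i_\tau-v^i_\tau)$. Together they say $r=\Pi(z)$ and $v=-\Lambda(z)$, which gives (4).

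(ii) Each $z$ near $\bar z$ yields a state near $\bar y$ for the load $l-N_{\bar\alpha}(z)$. Hence $\Lambda(z)$ is a Lipschitz function of $N_{\bar\alpha}(z)$. So is $z=N_{\bar\alpha}(z)-b-(A-I)\Lambda(z)$.

(iii) Multiplying $A$ and $l$ by $c$ only rescales the forces. Equation (4) is then the fixed point equation of a contraction. For the last claim take $c=1/|A|$. ∎

The value $z^i=0$ means weak contact with weak sticking, the case $M_4$ of [2]. Near every other point of $\mathbb R^3$,

$$\Pi(z)=\Gamma(z,\sigma(z)_+)\quad\text{with }\Gamma,\sigma\text{ Nash and }\nabla\sigma\ne0.\tag{5}$$

Indeed, $\Pi=0$ for $s<0$, $\Pi=z$ for $|x|<\mathcal Fs$, and $\Pi=s_+(\mathcal Fx/|x|,1)$ for $|x|>\mathcal Fs_+$. In these cases take $\sigma=s$. Near a point with $|x|=\mathcal Fs>0$ we have $\Pi=(x-\sigma_+x/|x|,s)$ with $\sigma=|x|-\mathcal Fs$.

The next result is an implicit function theorem for radial formulas. Its unknown is $\zeta=(z,w)$, where $w$ has any dimension and

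$$z=(z^1,\dots,z^k,s^1,\dots,s^m)\in\mathbb R^{3k+m},\qquad\Psi(z)=(\Pi(z^1),\dots,\Pi(z^k),s^1_+,\dots,s^m_+).$$

**Proposition 4.** *Let $\zeta(\cdot)$ be continuous on a compact set $X$. Let the vector-valued map $H$ be Nash near the points $(\xi,\zeta(\xi),\Psi(z(\xi)))$, $\xi\in X$. Suppose that, for each $\xi\in X$, the map $H_\xi(\zeta)=H(\xi,\zeta,\Psi(z))$ vanishes at $\zeta(\xi)$ and is expansive near it. Then $\zeta(\cdot)$ is representable.*

*Proof.* We use induction on $3k+m$. By Lemma 2(ii), we may fix $\bar\xi\in X$ and shrink $X$ to a compact relative neighborhood of $\bar\xi$ whenever necessary. Write $\bar\zeta=(\bar z,\bar w)=\zeta(\bar\xi)$.

On a small ball about $\bar\zeta$, the Lipschitz constant of $H_\xi-H_{\bar\xi}$ tends to zero as $\xi\to\bar\xi$. We may therefore assume that all $H_\xi$ are expansive on this ball with the same constant $\gamma$.

*Case 1: $\bar z\ne0$.* If some $\bar s^j\ne0$, then $s^j_+$ is locally linear, and we move $s^j$ into $w$. Otherwise some $\bar z^i\ne0$. Use $\sigma$ from (5) as one of three local Nash coordinates for $z^i$. It becomes a new variable $s^{m+1}$, and the other two coordinates go into $w$. Both operations preserve expansiveness and decrease $3k+m$. The induction hypothesis and Lemma 2(iii) give the claim.

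*Case 2: $\bar z=0$.* Expansiveness implies that $\nabla_wH$ is injective at the reference point. Apply the Nash implicit function theorem to $\dim w$ suitable components of $H(\xi,z,w,\eta)$. This gives a Nash map $Y$ with

$$w(\xi)=Y(\xi,z(\xi),\Psi(z(\xi))).$$

This settles the base case $3k+m=0$. In general it remains to represent $z(\cdot)$.

Put $G(\xi,z,\eta)=H(\xi,z,Y(\xi,z,\eta),\eta)$. The maps $z\mapsto G(\xi,z,\Psi(z))$ vanish at $z(\xi)$ and are $\gamma$-expansive on a fixed ball about $0$. Let

$$G_0(\xi)=G(\xi,0,0),\qquad\rho(\xi)=\|G_0(\xi)\|.$$

Then $\rho(\bar\xi)=0$, and $|z(\xi)|\le R\rho(\xi)$ for a constant $R$.

We now rescale the equation by its residual at $z=0$. Define

$$\tilde G(\xi,\rho,\omega,z,\eta)=\omega+\frac{G(\xi,\rho z,\rho\eta)-G_0(\xi)}{\rho}.$$

The quotient extends analytically to $\rho=0$. Thus $\tilde G$ is Nash for $\xi$ near $\bar\xi$, small $|\rho|$ and $|z|,|\eta|<R+1$. By homogeneity of $\Psi$, the map $z\mapsto\tilde G(\xi,\rho,\omega,z,\Psi(z))$ is $\gamma$-expansive on $|z|<R+1$ for small $\rho>0$. By continuity the same holds for $\rho=0$.

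Shrink $X$ so that $\rho(\xi)$ is small enough, and let $Z$ be the closure of

$$\Big\{\Big(\xi,\ \rho(\xi),\ \frac{G_0(\xi)}{\rho(\xi)},\ \frac{z(\xi)}{\rho(\xi)}\Big):\ \xi\in X,\ \rho(\xi)>0\Big\}.$$

If $Z$ is empty, then $z(\cdot)=0$. Otherwise $Z$ is compact, and its points $(\xi,\rho,\omega,z)$ satisfy $\tilde G(\xi,\rho,\omega,z,\Psi(z))=0$. By expansiveness, the first three entries determine the fourth. Hence $Z$ is the graph of a continuous map $\tilde z$ on a compact set.

On $Z$ we have $\|\omega\|=1$, while $\tilde G(\xi,\rho,\omega,0,0)=\omega$. Therefore $\tilde z$ never vanishes, and Case 1 applies to it at every point. By Lemma 2(ii), $\tilde z$ is the restriction of a radial formula $g$. With $\rho=\rho(\xi)$ we obtain

$$z(\xi)=\hat g\big((\rho\xi,\ \rho^2,\ G_0(\xi)),\ \rho\big).$$

This also holds when $\rho=0$. The right-hand side is representable by Lemma 2. ∎

*Proof of Theorem 1, (a)⇒(b).* Append to (4) the equations for $u$ and $\lambda$ from Lemma 3(i), and take $w=(u,\lambda)$. The resulting system is expansive by Lemma 3(ii) and the Lipschitz continuity of $\Pi$. Proposition 4 shows that $S$ is representable on a small cube about $0$. Hence so is $\Theta$. ∎

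## 4. State problems with a prescribed objective

We first allow nonsymmetric interactions between the nodes. Fix $\mathcal F>0$ and $0<\varepsilon<1/(1+\mathcal F)$. Let $\mathcal N_\varepsilon$ be the class of maps

$$g(\xi)=C\,\Pi(z),\qquad\text{where }z=B\xi+\beta+M\Pi(z),\quad|M|<\varepsilon.\tag{6}$$

The number of nodes is arbitrary. The equation for $z$ has a unique solution by contraction. We call (6) a *network*. Rescaling homogeneous networks to make their weights small is a device familiar from [6].

**Proposition 5.** *Every radial formula belongs to $\mathcal N_\varepsilon$.*

*Proof.* *Step 1: (C1) and (C3).* One node with $z=(0,0,t)$ gives $t_+$. The identity $t=t_+-(-t)_+$ then gives the affine maps. Pairing corresponds to a block diagonal $M$.

To compose two networks, feed the output of the first into the second and multiply the second network's $z$ by $\theta>0$. By homogeneity of $\Pi$, the joint matrix is

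$$\begin{pmatrix}M_1&0\\ \theta B_2C_1&M_2\end{pmatrix}.$$

Its norm is below $\varepsilon$ for small $\theta$. Finally, replacing $\beta$ by $t\beta$ gives (C3).

*Step 2: one sliding node computes a square.* Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$, and let $0<\delta<\varepsilon$. Consider the single node $z=(x,s)$ with

$$s=\rho/\mathcal F,\qquad x=(t,0)+\delta JP_\rho x,$$

where $t>0$ and $0\le\rho\le t/2$. Then $|x|\ge t-\delta\rho>\rho$, so $P_\rho x=\rho a$ with $a=x/|x|$. Taking the scalar product of the equation for $x$ with $Ja$ gives $0=-ta_2+\delta\rho$. Hence

$$\Pi_2(z)=\delta\rho^2/t.\tag{7}$$

This proves (C2), so $\mathcal N_\varepsilon$ is admissible.

*Step 3: Nash functions.* Let $\varphi$ be Nash near $0$. We use the following local form of the Artin–Mazur theorem [4, Theorem 8.4.4]. There is a square polynomial system $Q(\xi,\eta)=0$, with $Q(0,0)=0$ and $\nabla_\eta Q(0,0)$ invertible, whose local solution satisfies $\eta_1(\xi)=\varphi(\xi)-\varphi(0)$.

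Write this system as $\eta=L\xi+Q_2(\xi,\eta)$, where all monomials of $Q_2$ have degree at least two. Substituting $\xi=\delta\xi'$ and $\eta=\delta\eta'$ gives

$$\eta'=L\xi'+D_\delta\,\mu(\xi',\eta').$$

Here $\mu$ is a fixed vector of monomials, and $D_\delta\to0$ as $\delta\to0$.

By Lemma 2(i), some network

$$z=B_1\xi'+B_2\eta'+\beta+M\Pi(z)$$

has output $C\Pi(z)=\mu(\xi',\eta')$ on the unit cube. For small $\delta$,

$$z=(B_1+B_2L)\xi'+\beta+(M+B_2D_\delta C)\Pi(z)$$

is again a network. For $\xi'$ near $0$, the solution of the first network at $(\xi',\eta'(\xi'))$ solves the second. By uniqueness, $\eta'(\xi')=L\xi'+D_\delta C\Pi(z)$, where $z$ is the solution of the second network. Thus $\varphi$ agrees near $0$ with a member of $\mathcal N_\varepsilon$.

*Step 4.* Let $\varphi$ be Nash near the unit cube. By Step 3, translation and Lemma 2(ii), it agrees on the cube with some $g\in\mathcal N_\varepsilon$. Then $\varphi^\sharp(x)=\hat g(x,\|x\|)$ belongs to $\mathcal N_\varepsilon$. ∎

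Stiffness matrices are symmetric, whereas $M$ need not be. Sliding nodes remove this obstacle, because a normal force on such a node changes its tangential displacement without changing its normal displacement.

**Proposition 6.** *Let $g$ be a real radial formula, let $X$ be compact, and let $0<\varepsilon<1/(1+\mathcal F)$. There are a symmetric matrix $E$ and a matrix $B$ with $|E|,|B|<\varepsilon$, a vector $\beta$ and $K>0$ such that the solution of*

$$z=B\xi+\beta+E\Lambda(z)\tag{8}$$

*satisfies $z^1=-z^2=(0,0,g(\xi)/K)$ for all $\xi\in X$.*

*Proof.* Let $\kappa>0$ be small. Represent $g$ by a network with $|M|<\kappa^2/2$, and compose it with the two-node network for $t_+-(-t)_+$. These two nodes have the required form.

Substitute $\Pi(z)=z-\Lambda(z)$ and multiply by $(I-M)^{-1}$. This gives

$$z=B'\xi+\beta'+M'\Lambda(z),\qquad|M'|\le\kappa^2.\tag{9}$$

After rescaling $z$, we may also assume $|B'|\le\kappa$.

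For each scalar component $j$ of $z$, introduce a new node $\tilde z^j$. Let $E_0$ be the matrix whose three columns belonging to this node are

$$\kappa e_j,\qquad0,\qquad(\kappa e_j-\kappa^{-1}M'^Te_j)/\mathcal F.$$

Put $\tilde z=\tilde\beta+E_0^T\Lambda(z)$, where $\tilde\beta^j=R(2\mathcal F,0,1)$. The solutions of (9) are bounded on $X$. For large $R$, formula (3) therefore gives

$$\Lambda(\tilde z^j)=\big(\mathcal FR+\kappa^{-1}(M'\Lambda(z))_j,\ 0,\ 0\big).$$

Hence $E_0\Lambda(\tilde z)=\kappa\mathcal FR\mathbf 1+M'\Lambda(z)$. The pair $(z,\tilde z)$ thus solves (8) with

$$E=\begin{pmatrix}0&E_0\\E_0^T&0\end{pmatrix},\qquad B=\begin{pmatrix}B'\\0\end{pmatrix},\qquad\beta=\begin{pmatrix}\beta'-\kappa\mathcal FR\mathbf 1\\ \tilde\beta\end{pmatrix}.$$

Finally, $|E|\le\kappa+2\kappa/\mathcal F<\varepsilon$ for small $\kappa$. ∎

This yields an algebraic realization that is valid on any compact set and for any friction coefficient.

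**Theorem 7.** *Let $g$ be a real radial formula, let $X\subset\mathbb R^n$ be compact, and let $\mathcal F,\varepsilon>0$. There is a uniquely solvable, strongly regular GE (2) with the following properties:*

- *$A$ and $l$ are constant, and $|A-I|<\varepsilon$;*
- *each gap equals $1$ or some $1+\alpha_j$;*
- *$g=K(\lambda^1-\lambda^2)$ on $X$, for some $K>0$.*

*Proof.* Assume $\varepsilon<1/(1+\mathcal F)$, and apply Proposition 6 with $\varepsilon/2$. Give its nodes the gap $1$, and add $n$ nodes with gaps $1+\alpha_j$. Let $\hat B$ have the columns $0,0,Be_j$ at the $j$th added node, and put

$$A=\begin{pmatrix}I-E&-\hat B\\-\hat B^T&I\end{pmatrix}.$$

Choose $l$ so that $b(0)$ equals $-\beta$ at the old nodes and $-Re_3$ at each added node. At the old nodes, $b(\alpha)=-\beta-B\alpha$.

Take the solution of (8) with $\xi=\alpha$. Extend it to the added nodes by

$$z^j=(R-\alpha_j)e_3+(\hat B^T\Lambda(z))^j.$$

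For large $R$ these nodes stick strongly for all $\alpha\in X$, so the extended vector solves (4). Lemma 3(iii) gives uniqueness and strong regularity. ∎

## 5. Finite element realization

In a finite element model the stiffness matrix must come from a material, and it changes when a node moves. We confine this change to $n$ small tetrahedra.

Let $\Delta$ be the tetrahedron with apex $(0,0,2)$ and base vertices

$$V_1=(2,0,1),\qquad V_2=(-1,1,1),\qquad V_3=(-1,-1,1).$$

It has volume $1$ and is symmetric in $x_2$. Split it into three elements at the base centroid $V_0=(0,0,1)$. Put

$$\Delta_j=\Delta+(4j,0,0),\qquad\Omega=(0,4n+4)\times(-2,2)\times(1,2).$$

The top of $\Omega$ is clamped, its sides are free, and its bottom is $\Gamma_c$. The variable $\alpha_j$ lifts the copy of $V_0$ in $\Delta_j$. The remaining region $D=\overline{\Omega\setminus\bigcup_j\Delta_j}$ does not move.

The *fixed contact nodes* $x^1,\dots,x^N$ are the four bottom corners, the copies of $V_1,V_2,V_3$, and any prescribed finite set of points of the open bottom face outside the $\Delta_j$.

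The next proof follows [5, 11] in superposing trusses of rank one. A fixed point argument then makes the response exact for an elliptic material.

**Proposition 8.** *Every symmetric positive definite matrix $T$ of order $3N$ is the condensed stiffness matrix of $D$, for some tetrahedral mesh and some elementwise constant symmetric elliptic elasticity tensor. The mesh can be chosen so that its bottom nodes are exactly $x^1,\dots,x^N$ and the lateral faces of the $\Delta_j$ are faces of elements.*

*Proof.* *Step 1: decomposition.* Take a basis of the symmetric matrices consisting of positive semidefinite matrices of rank one. Its sum is positive definite, hence congruent to $T$. We can therefore write $T=\sum_mf_mf_m^T$, where the matrices $f_mf_m^T$ form a basis.

*Step 2: a truss for each $f_m$.* For each $i$, the open top face contains a nonempty open set of points $t$ such that $(x^i,t]$ misses all $\Delta_j$. Nearly vertical segments have this property. For every pair $(m,i)$ choose three such points. A generic choice ensures that:

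- no three chosen points are collinear;
- no line through two chosen points contains an apex;
- the segments $[x^i,t]$ meet only at common lower endpoints.

Fix $m$. Expand each nodal block $f^i_m$ in the three independent vectors $x^i-t$, and discard the zero terms. Enumerate the remaining segments, over all $i$, as $[x_k,t_k]$. Choose $y_k$ in the interior of the $k$th segment, close to $t_k$. Then

$$f^i_m=\sum_{k:\,x_k=x^i}\beta_k(x_k-y_k),\qquad\beta_k\ne0.$$

Join consecutive points $y_k,y_{k+1}$. Since the $y_k$ are close to the top, these joining segments miss the $\Delta_j$ and all the other segments $[x^i,t]$. For the same reason, the vectors from $y_k$ to $x_k$ and to its neighbors $y_{k\pm1}$ are linearly independent.

For generic heights, no four of the points $y$, taken over all $m$, are coplanar. Indeed, the relevant determinant is polynomial in the heights, and it is nonzero when exactly three of the points are on top. So the joining segments do not cross.

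For small $\tau>0$, let $t'_k$ be the point where the top plane meets the line through $y_k$ with direction

$$\beta_k(x_k-y_k)+\tau\sum_{|j-k|=1}(y_j-y_k).$$

The $m$th truss has the bars $[x_k,y_k]$, $[y_k,y_{k+1}]$ and $[y_k,t'_k]$. Since $t'_k\to t_k$ as $\tau\to0$, no intersections arise for small $\tau$.

Call numbers $\omega_{PQ}$ on the bars an *equilibrium stress* if $\sum_Q\omega_{PQ}(P-Q)=0$ at each $P=y_k$. By the independence noted above, the equation at $y_k$ determines the stresses of its bars up to one factor. As $\tau\neq0$, neighboring factors must agree. The equilibrium stresses therefore form a line. Let $\omega_m$ be the one with value $\beta_k$ on $[x_k,y_k]$.

For a displacement $u$ vanishing on top, let $e_m(u)$ be the vector with entries $\langle u(P)-u(Q),P-Q\rangle$, one for each bar. Write $u_c=(u(x^i))_i$. Summation by nodes gives

$$\langle\omega_m,e_m(u)\rangle=\langle f_m,u_c\rangle.$$

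As the values $u(y_k)$ vary, $e_m(u)$ runs through a translate of the orthogonal complement of the equilibrium stresses. Consequently,

$$\min_{u(y_k)}|\omega_m|^2|e_m(u)|^2=\langle f_m,u_c\rangle^2.\tag{10}$$

*Step 3: the mesh.* Triangulate $\partial\Omega$. On the bottom, use only the nodes $x^i$ and include the bases of the $\Delta_j$ as triangles. On top, include the apexes and all $t'_k$ as vertices. Together with the bars and the unsplit $\Delta_j$, this is a geometric simplicial complex.

Bing's extension lemma [3, §I.2] states that a finite geometric complex in the interior of a 3-simplex is a subcomplex of a triangulation of that simplex. Restricting such a triangulation to $D$ gives a mesh of the required kind in which every bar is an edge.

*Step 4: the material.* Let $\nabla^su$ denote the strain. For $\delta>0$ and $|c-\mathbf 1|\le1/2$, consider the energy

$$\delta\int_D|\nabla^su|_F^2+\sum_mc_m|\omega_m|^2|e_m(u)|^2,$$

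where $|\cdot|_F$ is the Frobenius norm. On an element with edge $[P,Q]$,

$$\langle u(P)-u(Q),P-Q\rangle=\langle\nabla^su\,(P-Q),P-Q\rangle.$$

Assigning each bar to one adjacent element therefore exhibits this energy as that of an elementwise constant symmetric elliptic tensor.

Let $T_\delta(c)$ be its condensed matrix, which is continuous in $c$. By (10), it decreases to $T_0(c)=\sum_mc_mf_mf_m^T$ as $\delta\downarrow0$. The convergence is uniform in $c$, by Dini's theorem applied to the trace of the difference.

The linear map $c\mapsto T_0(c)$ is invertible. For small $\delta$, the map

$$c\mapsto\mathbf 1-T_0^{-1}\big(T_\delta(c)-T_0(c)\big)$$

sends the ball $|c-\mathbf 1|\le1/2$ into itself. Brouwer's theorem gives a fixed point, and there $T_\delta(c)=T$. ∎

*Proof of Theorem 1, (b)⇒(c).* *Step 1: the moving parts.* Fill each $\Delta_j$ with the isotropic material whose Lamé constants equal $1$, and apply the volume force $-qe_3$ there. Suppose $V_0$ is lifted by $t$. Let $W(t)$ be the stiffness matrix of $\Delta$ on $V_0,\dots,V_3$, and let $m(t)$ be its contribution to $b=l+A\hat d$. Both are rational in $t$. Extending matrices and vectors by zero, we have

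$$A(\alpha)=T+\sum_jW(\alpha_j),\qquad b(\alpha)=b_0+\sum_jm(\alpha_j).$$

The vector $b_0$ vanishes at the moving nodes. At the fixed contact nodes we can prescribe it freely. Indeed, the mass matrix of $D$ is invertible, so a piecewise linear volume force on $D$ produces any loads there and zero loads at its other free nodes.

We shall choose $|T-I|\le1/2$. Then $A(0)$ lies between the matrices obtained by replacing $T$ with $I/2$ and with $3I/2$. These are block diagonal, with blocks that do not depend on $n$ or $g$. They are positive definite because $W_{00}(0)$ is. Hence $\operatorname{cond}A(\alpha)$ is bounded by an absolute constant for $\alpha$ near $0$.

Put

$$\pi(z)=z_1-\mathcal Fz_3,\qquad c(t)=1+\pi(W_{11}(t)e_1).$$

Choose an absolute $\mathcal F_0$ such that, for all $\mathcal F\le\mathcal F_0$, Lemma 3(iii) applies and $c(0)>0$. Fix such an $\mathcal F$, and define

$$\psi(t)=\frac{c(0)-\pi(m_1(t)-m_1(0))}{c(t)}.\tag{11}$$

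Then $\psi(0)=1$. Up to terms independent of $q$,

$$m_1(t)=-\tfrac q6(1-t)e_3,\qquad m_0(0)=-\tfrac q4e_3,\qquad\psi'(0)=\frac{\mathcal Fq}{6c(0)}.$$

Fix $q$ so large that $\psi'(0)\ne0$ and that $-m_0(0)-W_{01}(0)e_1$ lies in the cone of strong sticking. Neither $q$ nor $\psi$ depends on $g$.

*Step 2: the fixed part.* The function $\psi$ has a local Nash inverse. Thus

$$\xi\mapsto g(\psi^{-1}(\xi_1),\dots,\psi^{-1}(\xi_n))$$

is representable on a small cube about $\mathbf 1$. Apply Proposition 6 to it, and place the nodes of (8) on the bottom as additional fixed contact nodes.

Define the symmetric matrix $I-T$ as follows. Its block on these additional nodes is $E$. Its block between them and the $j$th copy of $V_1$ has the columns $Be_j,\ 0,\ Be_j/\mathcal F$. All other blocks, apart from the transposed ones, vanish. For small $\varepsilon$ we have $|T-I|\le1/2$. Realize $T$ by Proposition 8.

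*Step 3: the solution.* Define a vector $L(\alpha)$ as follows:

- on the nodes of (8), it is $\Lambda$ of the solution of (8) for $\xi_j=\psi(\alpha_j)$;
- on the $j$th copy of $V_1$, it is $\psi(\alpha_j)e_1$;
- on all other nodes, it is zero.

Put $z(\alpha)=-b(\alpha)+(I-A(\alpha))L(\alpha)$. To solve (4), it suffices to arrange that $\Lambda(z(\alpha))=L(\alpha)$.

On the nodes of (8), take $b_0=-\beta$. Then $z(\alpha)$ is the solution of (8) there, as required.

At the corners and the copies of $V_2,V_3$, choose $b_0$ so that the nodal value of $z(0)$ is $e_3$. These nodes stick strongly for $\alpha$ near $0$. So do the copies of $V_0$, by the choice of $q$.

At the $j$th copy of $V_1$, the nodal value of $z(\alpha)$ has the form

$$\text{const}-m_1(\alpha_j)-\psi(\alpha_j)W_{11}(\alpha_j)e_1+\vartheta_j(\alpha)\,(1,0,1/\mathcal F),$$

where $\vartheta_j$ is continuous. Choose $b_0$ so that this vector equals $(1+\mathcal F,0,1)$ at $\alpha=0$. By mirror symmetry, the second components of $m_1$ and $W_{11}e_1$ vanish, so its second component stays zero.

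The functional $\pi$ annihilates the last term. By (11), its value on the whole vector is

$$c(0)-\pi(m_1(\alpha_j)-m_1(0))-\psi(\alpha_j)(c(\alpha_j)-1)=\psi(\alpha_j).$$

By (3), $\Lambda$ maps the vector to $\psi(\alpha_j)e_1$ for $\alpha$ near $0$.

Thus $z(\alpha)$ solves (4). It is unique and strongly regular by Lemma 3(iii), and Proposition 6 gives $K(\lambda^1-\lambda^2)=g$. ∎

## 6. Limits on the computation of subgradients (sensitivity analysis)

The Clarke subdifferential $\bar\partial$ of a $PC^1$ function is a polytope. In the present problem there is no such restriction.

**Corollary 9.** *Every positively homogeneous function that is Nash on $\mathbb R^n\setminus\{0\}$ occurs as $g$ in Theorem 1(c). In particular, every compact convex set whose support function is Nash off the origin occurs as $\bar\partial\Theta(0)$.*

*Proof.* On the compact set $\|x\|=1$, the function agrees with a radial formula $g_0$. It therefore equals $\hat g_0(x,\|x\|)$ everywhere. The subdifferential at $0$ of a support function is the set itself. ∎

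*Remark.* Theorem 1 also excludes many Lipschitz semialgebraic functions. Every radial formula maps analytic half-arcs to analytic half-arcs. Indeed, if $x(t)=t^k\tilde x(t)$ with $\tilde x$ analytic and $\tilde x(0)\ne0$, then $\|\tilde x(t)\|$ is positive and analytic for small $t\ge0$. Hence the $C^2$ function $|\alpha|^{5/2}$ cannot occur in Theorem 1(a).

We turn to complexity. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP.

We use two known results. Given signs $\sigma_{ijk}=\pm1$ for $i<j<k\le m$, consider the system

$$\sigma_{ijk}\det(a_j-a_i,\ a_k-a_i)>0\quad\text{for all }i<j<k,\qquad a_1,\dots,a_m\in\mathbb R^2.\tag{12}$$

- Deciding whether (12) is solvable is $\exists\mathbb R$-complete [13, 15].
- There is $c>0$ such that, for arbitrarily large $m$, some solvable system (12) has no integer solution with all coordinates below $2^{2^{cm}}$ in modulus [9].

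**Theorem 10.** *Fix a rational $\mathcal F>0$. Consider the problems (1) in which:*

- *$A$ and $l$ are constant and rational, with $(1+\mathcal F)|A-I|\le1/2$;*
- *each gap is $1$ or some $1+\alpha_j$;*
- *$f=\lambda^1-\lambda^2$ and $U_{ad}=[-1,1]^n$;*
- *the state $S(0)$ is rational and is given with the input.*

*For these problems the following hold.*

*(i) Deciding whether $\Theta'(0;h)<0$ for some $h$ is $\exists\mathbb R$-complete.*

*(ii) There is $c'>0$ and there are instances of arbitrarily large input length $\ell$ that have descent directions at $0$, but no rational descent direction of fewer than $2^{\ell^{c'}}$ bits.*

*(iii) Deciding whether $0\in\bar\partial\Theta(0)$ is $\exists\mathbb R$-hard. This remains so for instances in which the adjoint GE of [2] supplies $0$ as a candidate subgradient.*

*Proof.* For $\alpha=(a_1,\dots,a_m)$, put

$$g(\alpha)=\frac1{\|\alpha\|}\Big(\min_{i<j<k}\sigma_{ijk}\det(a_j-a_i,a_k-a_i)\Big)_+,\qquad g(0)=0.$$

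This function is positively homogeneous, and it is positive exactly on the solutions of (12).

We first check that Theorem 7 can be carried out for $\pm g$ in polynomial time. With $\tau=\|\alpha\|$ and $|a|,|b|\le\tau$, we have

$$\frac{ab}\tau=2\,\frac{(a+b+2\tau)^2}{8\tau}-2\,\frac{(a-b+2\tau)^2}{8\tau}-2b.$$

Each quotient on the right is computed by one node (7), which returns $0$ when $\tau=0$. Thus $g$ is evaluated by polynomially many nodes in succession. Apart from the self-coupling $\delta J$, each node receives a rational linear combination of $\alpha$ and earlier outputs.

Multiply the variable of the $k$th node by $\theta^k$. A rational $\theta$ of polynomial length makes the couplings between different nodes as small as Proposition 6 requires. The remaining steps use rational matrix operations and a bound $R$, which the contraction estimate supplies. All data therefore have polynomial length. At $\alpha=0$ the original network has the solution $z=0$, so $S(0)$ is explicit and rational.

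(i) Realize $\Theta=-g/K$. Its descent directions at $0$ are exactly the solutions of (12), which proves hardness.

For membership, note that $\Lambda$ is Lipschitz, and directionally differentiable by (5) and homogeneity. Difference quotients in (4) show that the directional derivative $z'$ in direction $h$ is the unique solution of

$$z'+(A-I)\Lambda'(\bar z;z')+\nabla b\,h=0.$$

At each node, the graph of $(\bar z,z')\mapsto\Lambda'(\bar z;z')$ is a fixed semialgebraic set defined over $\mathbb Q$. The existence of a descent direction is therefore expressed by an existential formula of polynomial length.

(ii) Apply the same construction to the systems from [9]. Clearing denominators turns a rational descent direction into an integer solution of (12). Since $\ell$ is polynomial in $m$, the bound follows.

(iii) Add a design variable $t$ and realize, in the same way,

$$K\Theta(\alpha,t)=(t-g(\alpha))_+-(-t-g(\alpha))_+.$$

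If (12) is unsolvable, then $K\Theta=t$ and $0\notin\bar\partial\Theta(0)$. Otherwise $\Theta$ vanishes near the origin on the nonempty open cone $|t|<g(\alpha)$, so $0\in\bar\partial\Theta(0)$.

Finally, write (2) as $0\in F(\alpha,y)+Q(y)$, as in [2]. The adjoint GE is

$$0\in\nabla_yf+(\nabla_yF)^Tv+D^*Q(v),$$

and a solution $v$ supplies the candidate $\nabla_\alpha f+(\nabla_\alpha F)^Tv$. At the origin, nodes 1 and 2 have $z^1=z^2=0$, so they are limits of states without contact. At such states the nodal coderivative at $v=0$ contains the whole $\lambda$-axis [2], and this passes to the limit. Hence $v=0$ solves the adjoint GE and supplies the candidate $0$. ∎

## 7. A test example

The failure of the $PC^1$ property does not require a specially designed material.

Take the unit cube as one trilinear element, with both Lamé constants equal to $1$ and the top clamped. Place the bottom nodes $1,\dots,4$ over $(0,0),(1,0),(0,1),(1,1)$, at heights $0,\alpha_1,\alpha_2,\alpha_3$. Apply $q$ times a fixed polynomial volume force, chosen so that $l^1(0)=0$ and $l^j(0)=-qe_3$ for $j=2,3,4$.

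**Proposition 11.** *If $0<\mathcal F<1/\operatorname{cond}A(0)$ and $q>0$ is small, then $S$ is not $PC^1$ on any neighborhood of $0$.*

*Proof.* At $\alpha=0$, the solution of (4) is $z^1=0$ and $z^j=qe_3$ for $j\ge2$. Nodes 2, 3 and 4 therefore stick strongly for all nearby designs. The directional derivative $z'$ of $z^1$ in direction $h$ satisfies

$$z'+(A_{11}(0)-I)\Lambda(z')=-\nabla b^1(0)h.\tag{13}$$

This equation is uniquely solvable, by Lemma 3(iii) applied to $A_{11}(0)$. The derivative of $u^1$ is $-\Lambda(z')$.

Let $\phi_j$ be the trilinear shape functions. The $k$th component of $A_{1j}(0)e_3$ is

$$\int\big(\partial_k\phi_1\,\partial_3\phi_j+\partial_3\phi_1\,\partial_k\phi_j+\delta_{k3}\nabla\phi_1\cdot\nabla\phi_j\big).$$

Evaluating these integrals gives

$$\nabla b^1(0)=\frac1{36}\begin{pmatrix}0&3&0\\3&0&0\\4&4&-1\end{pmatrix}+O(q).$$

For small $q$ this matrix is invertible. By (13), $z'$ then takes every value in $\mathbb R^3$.

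If $S$ were $PC^1$, the map $\alpha\mapsto(z^1,-u^1)$ would be $PC^1$ too. Its directional derivative at $0$ would be a selection of finitely many linear maps on $\mathbb R^3$. The graph of $\Lambda$ would then lie in finitely many subspaces of dimension at most three. One of them would contain the graph over an open subset of the sliding cone $|x|>\mathcal Fs>0$, making $\Lambda$ linear there. This is impossible, because $\Lambda(x,s)=(x-\mathcal Fs\,x/|x|,0)$ on that cone. ∎

## 8. Open questions

1. In Theorem 1(c), the mesh, material and load depend on $g$. Does the same class of functions occur for a homogeneous isotropic body on shape-regular meshes?
2. Theorem 10 concerns the algebraic model. Does it hold when the input is a finite element mesh with rational material data?
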